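# Deep Networks That Are Stable Under Splitting Nearly Interpolate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many training samples a network can leave unfitted once no small splitting of its neurons lowers the loss. With one hidden layer it can leave all of them unfitted, on an open set of datasets. We prove that depth changes the answer, provided the off-springs have their own outgoing weights. For any labels and almost all inputs in $\mathbb R^d$, every stable tanh network with at least two hidden layers, and at least two distinct neurons in each, fits all but $7p$ samples exactly. Here $p$ is the number of weights in the first layer (in at most four layers if $d<29$). The bound does not depend on the sample size, the depth or the later widths. It holds for all labels simultaneously up to a sample size that grows exponentially with depth. At constant width this threshold is $N\pm O(\log N)$, where $N$ is the number of paths in the network.

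## 1 Introduction

Growing a network during training replaces the choice of an architecture by a sequence of local decisions. The splitting steepest descent of Liu, Wu and Wang (2019) makes these decisions with one *splitting matrix* per neuron. It comes to rest at a local minimum where all these matrices are positive definite. Their analysis identifies the best next step, but leaves open the quality of a network at which no step remains.

This work studies such terminal networks. In the original construction, the next layer sees only the weighted average of the off-springs of a neuron. This is why splittings of different neurons do not interact. In the widened network, however, every off-spring has outgoing weights of its own. We call a network *jointly stable* if no small splitting helps even when these weights may differ, and ask: **how many samples can a jointly stable network fail to fit?**

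Our main result, Theorem 2.4, bounds this number by seven times the size of the bottom of the network. It covers underparameterized and overparameterized networks alike, and assumes no rank or conditioning property on the data. The reason is that splitting gives a descent direction for every *path*, whereas the network has only one parameter per *edge* with which to neutralize these directions. Theorem 2.7 shows that the conclusion fails for shallow networks, for the original neuron-wise notion of stability, and for adversarial labels once there are slightly more samples than paths.

**Related Works.** Whether a minimum survives the duplication of a neuron was studied by Fukumizu and Amari (2000), and later by Fukumizu et al. (2019), Petzka and Sminchisescu (2021), Zhang et al. (2021) and Ding, Li and Sun (2026). These works give local criteria. Fukumizu et al. and Petzka and Sminchisescu identify the cross term between the incoming and outgoing weights of one split neuron, and the latter observe that it tends to create saddles in deep networks. Lemma 2.2 iterates this computation along a path. We use it as a tool to bound the training error.

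Global guarantees have relied on other resources. Wu et al. (2020) allow negative splitting weights and prove convergence for one hidden layer. Nguyen and Hein (2017) need a layer about as wide as the dataset, together with rank conditions. Without some hypothesis on the network, bad minima exist at every width (Petzka and Sminchisescu, 2021). Our hypothesis is two distinct neurons per layer.

Path expansions are standard for ReLU networks (Choromanska et al., 2015; Lakshminarayanan and Singh, 2020). For tanh networks, linear independence of the parameter derivatives is due to Fukumizu (1996) with one hidden layer, following Sussmann (1992). Grohs and Trödler (2026) proved it at every depth, building on Vlačić and Bölcskei (2021). Theorem 2.5 extends this from edges to paths, using the theorem of Ax (1971). Our treatment of generic inputs combines the dimension count of Sontag (2002) with a differentiation in the spirit of Terracini's lemma.

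**Background: Splitting Matrices.** Consider a fully connected network with inputs $V_0$, hidden layers $V_1,\dots,V_D$ and a linear output $V_{D+1}=\{o\}$. Let $\bar V_\ell$ be $V_\ell$ together with a constant unit of value $1$. For $v\in V_\ell$,
$$z_v=\sum_{u\in\bar V_{\ell-1}}\theta_{vu}h_u,\qquad h_v=\sigma(z_v),\qquad \sigma=\tanh .$$
The input units carry the coordinates of $x\in\mathbb R^d$, and the output is $f_\theta=z_o$. Given inputs $X=(x_1,\dots,x_n)$, the loss is
$$L(\theta)=\frac1n\sum_{a=1}^n\Phi_a(f_\theta(x_a),x_a),$$
where each $\Phi_a$ is real analytic on $\mathbb R\times\mathbb R^d$ and encodes the label. The *residual* is $r_a=\partial_1\Phi_a(f_\theta(x_a),x_a)$, and sample $a$ is *fitted* if $r_a=0$. For the squared loss $\frac12(f-y_a)^2$ this means $f_\theta(x_a)=y_a$.

Write $\langle g\rangle=\frac1n\sum_a r_ag(x_a)$. The splitting matrix of a hidden neuron $v\in V_\ell$ is
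$$S_v=\big(\langle g_v\,\sigma''(z_v)\,h_uh_{u'}\rangle\big)_{u,u'\in\bar V_{\ell-1}},\qquad g_v=\partial f/\partial h_v .$$
Suppose each $v$ is replaced by a weighted average of off-springs $\beta$, with weights $w_\beta$ and parameters $\theta_v+t(\mu_v+\delta_\beta)$, where $\sum_\beta w_\beta\delta_\beta=0$. By Theorem 2.4 of Liu, Wu and Wang (2019), the loss becomes
$$L(\theta+t\mu)+\frac{t^2}{2}\sum_v\sum_\beta w_\beta\,\delta_\beta^\top S_v\delta_\beta+O(t^3).\tag{1}$$
We call $\theta$ *neuron-wise stable* if $\nabla L(\theta)=0$, $\nabla^2L(\theta)\succ0$ and every $S_v\succ0$.

## 2 Stable Points of Joint Splitting

Section 2.1 shows how to split a single path. Section 2.2 considers all paths together and gives the main theorem, and Section 2.3 shows in what sense it is sharp. Proofs are in Appendix A.

### 2.1 Splitting a Single Path

Replace each hidden neuron $v$ by a finite set $A_v$ of off-springs, with positive weights summing to one. Every other unit is its own single off-spring. An *$\epsilon$-splitting* is a network of the form
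$$z_\beta=\sum_{u\in\bar V_{\ell-1}}\sum_{\alpha\in A_u}w_\alpha(\theta_{vu}+\Delta_{\beta\alpha})h_\alpha,\qquad \beta\in A_v,\quad v\in V_\ell,\quad|\Delta_{\beta\alpha}|\le\epsilon .$$
These are the small perturbations of the widened network. Formula (1) concerns the case where $\Delta_{\beta\alpha}$ is the same for all $\alpha\in A_u$. We call $\theta$ **jointly stable** if, for some $\epsilon>0$, no $\epsilon$-splitting has smaller loss.

**Definition 2.1 (Path Score).** A path is a sequence $\pi=(u,v_k,\dots,v_{D+1})$ with $1\le k\le D+1$, $u\in\bar V_{k-1}$ and $v_\ell\in V_\ell$. Its *feature* and its *score* are
$$\phi_\pi=h_u\prod_{\ell=k}^D\sigma'(z_{v_\ell}),\qquad T_\pi=\langle\phi_\pi\rangle .$$
A network is *path stationary* if all its scores vanish.

To split $\pi$, give each of $v_k,\dots,v_D$ two off-springs of weight $1/2$, labelled $\pm1$. Label the output $+1$. Set
$$\Delta_{(v_k,\beta),\,u}=\beta t,\qquad \Delta_{(v_{\ell+1},\beta),\,(v_\ell,\alpha)}=\alpha\beta\gamma\quad(k\le\ell\le D),\tag{2}$$
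and let all other perturbations be zero.

**Lemma 2.2.** *a) The splitting (2) has loss $L(\theta)+t\gamma^{D+1-k}T_\pi+O(t^2)$. Hence every jointly stable network is path stationary.*

*b) A network that is both path stationary and neuron-wise stable is jointly stable.*

Part a) supplies a further step when the splitting matrices offer none.

> **Algorithm 1: Splitting Descent with Path Splitting**
>
> 1. Train the parameters to a local minimum.
> 2. If some $S_v$ has a negative eigenvalue, split $v$ along the corresponding eigenvector and return to Step 1.
> 3. If some $T_\pi\ne0$, apply (2) with $\gamma>0$ and a small $t$ of sign opposite to $T_\pi$, and return to Step 1.
> 4. Otherwise stop.

**Computational Efficiency.** Step 3 adds at most $D$ neurons and does not require listing the paths. Let $G_\ell$ be the $n\times n$ matrix whose $(a,b)$ entry is the mean of $\sigma'(z_v(x_a))\sigma'(z_v(x_b))$ over $v\in V_\ell$. Take an initial segment of a path that ends in layer $j$, and let $\psi\in\mathbb R^n$ list the products of its factors on the data. The mean of $T_\pi^2$ over its continuations is
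$$n^{-2}(r\circ\psi)^\top(G_{j+1}\circ\dots\circ G_D)(r\circ\psi),$$
where $\circ$ is the entrywise product. Maximizing this one vertex at a time finds a path whose squared score is at least the average. The cost is $O(n^2)$ operations per unit of the network.

### 2.2 Stable Deep Networks

A network is *irreducible* if, in each hidden layer, the functions $z_v$ are nonconstant and no two agree up to sign. Every network has a *reduction*: absorb constant neurons into biases and merge neurons that agree up to sign. The reduction is irreducible and computes the same function. Its path features are among those of the original network, so it inherits path stationarity.

**Definition 2.3 (Branching Network).** Let $m_1,\dots,m_D$ be the widths of the reduction, with $m_0=d$ and $m_{D+1}=1$. The network is *branching* if $D\ge2$ and $m_1,\dots,m_D\ge2$.

The reduction has $P=\sum_{\ell=1}^{D+1}m_\ell(m_{\ell-1}+1)$ parameters and $N=N_{D+1}$ paths, where
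$$N_1=d+1,\qquad N_{\ell+1}=m_\ell(N_\ell+1)+1 .$$
Let $\kappa$ be the first $\ell\le D$ with $N_\ell\ge30$, or $D+1$ if there is none, and put
$$p=\sum_{\ell=1}^{\kappa}m_\ell(m_{\ell-1}+1).$$
For $d\ge29$ this is simply $p=(d+1)m_1$. A branching network always has $\kappa\le4$.

**Theorem 2.4.** *a) Fix the losses $\Phi_1,\dots,\Phi_n$, and hence the labels. For Lebesgue almost every $X$, every path stationary branching network has fewer than $7p$ unfitted samples.*

*b) For almost every $X$, the same conclusion holds simultaneously for all losses and labels, for every path stationary branching network with $N-P\ge n$.*

*In each part, one null set serves all depths, widths and weights. The bound applies in particular to branching networks that are jointly stable, and to those at which Algorithm 1 stops.*

For example, take $d\ge29$ and all $m_\ell=2$. Then $N-P\ge(d+1)(2^D-2)$. So at a depth of about $\log_2(n/d)$, a stable network fits all but $14(d+1)$ samples, whatever the labels.

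The proof has two ingredients. The first must hold at all irreducible weights, because a trained network need not be generic.

**Theorem 2.5.** *The $N$ path features of an irreducible network are linearly independent functions on $\mathbb R^d$.*

The second transfers independence from functions to samples, uniformly over the parameters.

**Lemma 2.6.** *Let $\phi:\mathbb R^{P'}\times\mathbb R^d\to\mathbb R^{N'}$ be analytic, and let $\Theta$ be the set of $\theta$ for which the components of $\phi(\theta,\cdot)$ are linearly independent. Consider the system*
$$\sum_{a=1}^s r_a\,\phi(\theta,x_a)=0,\qquad\theta\in\Theta,\qquad r_1\cdots r_s\neq0.\tag{3}$$

*a) Suppose $r_a=\rho_a(\theta,x_a)$ for given analytic functions $\rho_a$. If $s>2P'$ and $N'\ge P'+2$, then (3) has no solution for almost every $(x_1,\dots,x_s)$.*

*b) Suppose the $r_a$ are free unknowns. If $3P'\le s\le N'-P'$, then (3) has no solution for almost every $(x_1,\dots,x_s)$.*

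In part b) every sample brings its own unknown, so counting one condition per sample gives nothing. We differentiate (3) to obtain two conditions per sample.

Applied to the whole network, the lemma leaves $O(P)$ unfitted samples. To reach $7p$, we absorb the factors $\sigma'(z_v)$ of the upper layers into the residual. This does not change its support. Part b) then applies to a small subnetwork at the bottom, and the upper parameters drop out of the count.

**Remark.** The tanh activation is used only for the reduction and for Theorem 2.5. For any analytic activation with nowhere vanishing derivative, such as softplus, the proof of Theorem 2.4 applies to all networks with $D\ge2$ and widths at least two whose path features are linearly independent.

### 2.3 Datasets That Trap Splitting

Let $Q=\sum_{\ell=1}^Dm_\ell\binom{m_{\ell-1}+2}{2}$ be the total number of entries in the splitting matrices, up to symmetry.

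**Theorem 2.7.** *Consider the squared loss. In a) and b), let $\theta$ be any irreducible network with all weights nonzero.*

*a) If $n>N+Q$, then for almost every $X$ there are labels for which $\theta$ is jointly stable and fits no sample.*

*b) If $n>P+Q$, there is a nonempty open set of datasets, on each of which an irreducible network near $\theta$ is neuron-wise stable and fits no sample. If $m_2=\dots=m_D=1$, in particular if $D=1$, that network is jointly stable.*

*c) Let $d\ge29$, $2\le D\le(d-2)/3$ and $n\ge2d$. For almost every $X$ there are labels and a path stationary branching network of depth $D$ and width two with more than $p/2$ unfitted samples.*

For fixed $d$ and constant width, $P$ and $Q$ are $O(\log N)$. Theorems 2.4b and 2.7a therefore locate the sample size at which the guarantee for all labels ends: it is $N\pm O(\log N)$. Part b) shows that the splitting matrices alone cannot give such a guarantee at any depth. Part c) shows that the bound in Theorem 2.4b is attained up to a constant factor at width two.

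**Remark.** The exceptional architectures in part b) are the only ones. We have
$$N-P=\sum_{k=1}^{D-1}(m_{k-1}+1)\,m_k\,(m_{k+1}\cdots m_D-1),$$
which is at least $2$ as soon as one of $m_2,\dots,m_D$ exceeds $1$. Lemma 2.6a then leaves at most $2P$ samples unfitted, for fixed labels and almost all inputs.

## 3 Examples

We apply Theorem 2.4 to three tasks. Throughout, $X$ lies outside a null set and the network is branching.

**Least Squares Regression.** The output $f_\theta$ is a combination of path features, so path stationarity gives $\sum_ar_af_\theta(x_a)=0$. Hence $\|r\|^2=-\sum_ar_ay_a$. Cauchy–Schwarz on the support of $r$ yields
$$\frac1n\sum_a(f_\theta(x_a)-y_a)^2\le\frac{7p}{n}\max_ay_a^2 .$$
Any network with a larger error is improved by splitting one path.

**Binary Classification.** The logistic loss has no vanishing residual. So for each of the $2^n$ labelings, every branching network with $7p\le n$ is improved by splitting one path.

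**Learning a Teacher.** Let $\Phi_a(f,x)=\frac12(f-f_*(x))^2$ for a fixed analytic $f_*$. Every path stationary branching network with $n\ge P+7p$ satisfies $f_\theta=f_*$ on all of $\mathbb R^d$. Indeed, the two functions agree at $P+1$ samples. If this happened with $f_\theta\ne f_*$ on a non-null set of inputs, Lemma A.2 would give a $\theta_0$ with $f_{\theta_0}\neq f_*$ that agrees with $f_*$ on an open box. This contradicts analyticity.

## 4 Conclusion

For generic inputs, a branching tanh network that resists all small splittings fits all but a bounded number of samples, while a shallow one may fit none. The result describes terminal networks and gives no rate of descent. It does not prevent training from collapsing a layer to a single neuron, and it says nothing when $n<7p$. We do not know whether second-order conditions remove the remaining samples, since the example in Theorem 2.7c is only shown to be path stationary.

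## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
- E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
- A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous and Y. LeCun. The loss surfaces of multilayer networks. *AISTATS*, 2015.
- T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
- K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9, 1996.
- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
- K. Fukumizu, S. Yamaguchi, Y. Mototake and M. Tanaka. Semi-flat minima and saddle points by embedding neural networks to overparameterization. *NeurIPS*, 2019.
- P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
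- C. Lakshminarayanan and A. V. Singh. Neural path features and neural path kernel. *NeurIPS*, 2020.
- Q. Liu, L. Wu and D. Wang. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.
- Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. *ICML*, 2017.
- H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. *JMLR* 22, 2021.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Science* 12, 2002.
- H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
- V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics* 376, 2021.
- L. Wu, M. Ye, Q. Lei, J. D. Lee and Q. Liu. Steepest descent neural architecture optimization: escaping local optimum with signed neural splitting. arXiv:2003.10392, 2020.
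- Y. Zhang, Y. Li, Z. Zhang, T. Luo and Z.-Q. J. Xu. Embedding principle: a hierarchical structure of loss landscape of deep neural networks. arXiv:2111.15527, 2021.

## A Proofs

### A.1 Proofs of Path Splitting

**Proof of Lemma 2.2.** a) At $t=0$ every off-spring has the preactivation of its parent, because the terms $\alpha\beta\gamma$ average to zero over $\alpha$. Let a dot denote $\partial_t$ at $t=0$. We claim that
$$\dot z_{(v_\ell,\beta)}=\beta\,\gamma^{\ell-k}h_u\prod_{i=k}^{\ell-1}\sigma'(z_{v_i}),$$
and that $\dot z=0$ for all neurons off the path. This is clear up to layer $k$. It passes to the next layer by the identities $\frac12\sum_\alpha(c+\alpha\beta\gamma)\alpha=\beta\gamma$ and $\frac12\sum_\alpha c\,\alpha=0$, valid for any constant $c$. Thus $\dot f=\gamma^{D+1-k}\phi_\pi$, which gives the expansion. If $T_\pi\ne0$, then $\gamma=\epsilon$ and a small $t$ of suitable sign give an $\epsilon$-splitting of smaller loss.

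b) Take an $\epsilon$-splitting with $\epsilon\le1$. Put $\eta_{\beta u}=\sum_{\alpha\in A_u}w_\alpha\Delta_{\beta\alpha}$ and $\Gamma_{\beta\alpha}=\Delta_{\beta\alpha}-\eta_{\beta u}$. Let $F(t)$ be the loss under the perturbation $\Gamma+t\eta$, for $0\le t\le1$. Since $\sum_{\alpha\in A_u}w_\alpha\Gamma_{\beta\alpha}=0$, all off-springs agree with their parents at $t=0$, and $F(0)=L(\theta)$. Define
$$\|\eta\|^2=\sum_v\sum_{\beta\in A_v}w_\beta|\eta_\beta|^2,\qquad e_\beta=|\eta_\beta|+\|\eta\|,$$
where $v$ includes the output. Below, $C$ and $c$ are positive constants depending only on $\theta$ and the data. We have $e_\beta\le C\epsilon$, and $\sum_{\beta\in A_v}w_\beta e_\beta^j\le C\|\eta\|^j$ for $j=1,2$.

The derivatives in $t$ satisfy
$$z_\beta^{(j)}=\sum_u\sum_{\alpha\in A_u}w_\alpha\Big[(\theta_{vu}+\Gamma_{\beta\alpha}+t\eta_{\beta u})\,h_\alpha^{(j)}+j\,\eta_{\beta u}\,h_\alpha^{(j-1)}\Big].$$
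Together with the chain rule for $h_\beta=\sigma(z_\beta)$, this gives three facts by induction over the layers.

1. On the data, the first, second and third derivatives of $z_\beta$ and $h_\beta$ are bounded by $Ce_\beta$, $Ce_\beta^2$ and $C\epsilon e_\beta^2$.
2. At $t=0$, replacing $\Gamma$ by $0$ changes the first derivatives by at most $C\epsilon e_\beta$ and the second by at most $C\epsilon e_\beta^2$.
3. At $t=0$, $\dot z_\beta$ is a constant-coefficient combination of products $h_u\prod_i\sigma'(z_{v_i})$ along paths leading to its layer.

At the output, $e_o\le2\|\eta\|$. Fact 3 and path stationarity give $F'(0)=0$. Fact 1 gives $|F'''|\le C\epsilon\|\eta\|^2$. Write $\eta_\beta=\mu_v+\delta_\beta$ with $\sum_\beta w_\beta\delta_\beta=0$. By Fact 2, formula (1) and neuron-wise stability,
$$F''(0)\ge\mu^\top\nabla^2L\,\mu+\sum_{v,\beta}w_\beta\delta_\beta^\top S_v\delta_\beta-C\epsilon\|\eta\|^2\ge(c-C\epsilon)\|\eta\|^2 .$$
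Hence $F(1)\ge F(0)$ once $\epsilon$ is below a threshold that does not depend on the number or the weights of the off-springs. ∎

### A.2 Proofs of Linear Independence

We work in the fraction field of the real analytic functions on $\mathbb R^d$. Theorem 3 of Ax (1971), specialized to this field, states the following. If analytic functions $y_1,\dots,y_q$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})\ge q+\operatorname{rank}(\partial_jy_i).$$

Put $K_0=\mathbb R(x)$ and $K_\ell=K_{\ell-1}(e^{2z_v}:v\in V_\ell)$. For $v\in V_\ell$, the function $z_v$ lies in $K_{\ell-1}$, and every $\sigma^{(j)}(z_v)$ lies in $K_\ell$.

**Lemma A.1.** *In an irreducible network, for each $1\le\ell\le D$, the functions $1$ and $\sigma(z_v),\sigma'(z_v),\sigma''(z_v)$ with $v\in V_\ell$ are linearly independent over $K_{\ell-1}$.*

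*Proof.* Assume the statement for all layers before $\ell$.

*Step 1: independent exponents.* For $i\le\ell$, the functions $2z_v$, $v\in V_i$, generate a free abelian group modulo constants. Choose integer combinations $y_{ij}$ of them that form a basis. Then
$$2z_v=\sum_jn_{vj}y_{ij}+2b_v,\qquad n_{vj}\in\mathbb Z,\quad b_v\in\mathbb R,$$
and $K_i$ is generated over $K_{i-1}$ by the $e^{y_{ij}}$.

The whole family $(y_{ij})_{i\le\ell}$ is independent over $\mathbb Q$ modulo constants. Otherwise, let $i$ be the highest layer occurring in a relation. Necessarily $i\ge2$. The part of the relation from layer $i$ is a nonconstant affine combination of the $h_u$, $u\in V_{i-1}$, and the relation places it in $K_{i-2}$. This contradicts the statement for layer $i-1$.

*Step 2: algebraic independence.* Add $d$ functions $y_{0j}$, each a nonzero real multiple of the $j$-th input coordinate. Avoiding countably many multiples preserves independence over $\mathbb Q$ modulo constants. The enlarged family, of size $q$ say, has Jacobian rank $d$. Since $y_{ij}\in K_{i-1}$ for $i\geq 1$, the field $\mathbb R(y,e^y)$ is generated by the $d$ coordinates and the $q$ exponentials. By Ax's theorem these $d+q$ generators are algebraically independent. In particular the $E_j=e^{y_{\ell j}}$ are algebraically independent over $K_{\ell-1}$.

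*Step 3: one variable.* The functions in the lemma belong to $\mathbb R(E)$. After clearing denominators, a relation among them over $K_{\ell-1}$ is a solution of a homogeneous linear system with real coefficients. So if a nontrivial relation exists, there is one over $\mathbb R$, and it is an identity of rational functions in $E$.

Substitute $E_j=e^{2\lambda_jt}$, with real $\lambda_j$ independent over $\mathbb Q$. We obtain a nontrivial relation among $1$ and the functions $\sigma^{(i)}(a_vt+b_v)$, $i=0,1,2$, where $a_v=\sum_jn_{vj}\lambda_j$. By irreducibility, $a_v\ne0$ and the pairs $(a_v,b_v)$ are distinct up to sign.

Among the neurons occurring in the relation, choose $v$ with $|a_v|$ maximal. Its three functions have poles of orders $1,2,3$ at $t_0=(\mathrm i\pi/2-b_v)/a_v$. If another occurring neuron $v'$ had a pole there, $a_{v'}/a_v$ would be an odd integer, hence $\pm1$. Taking real parts would give $(a_{v'},b_{v'})=\pm(a_v,b_v)$, which is excluded. So all three coefficients of $v$ vanish, a contradiction. ∎

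**Proof of Theorem 2.5.** Let $\mathcal B_1$ consist of $1$ and the input coordinates, and let $\mathcal B_{\ell+1}$ be the family
$$1,\qquad h_v\quad(v\in V_\ell),\qquad\sigma'(z_v)\,\psi\quad(v\in V_\ell,\ \psi\in\mathcal B_\ell).\tag{4}$$
Then $\mathcal B_\ell$ has $N_\ell$ members, all in $K_{\ell-1}$, and $\mathcal B_{D+1}$ is the family of path features. A relation in $\mathcal B_{\ell+1}$ has the form $c_0+\sum_vc_vh_v+\sum_v\sigma'(z_v)\psi_v=0$, with $\psi_v\in\operatorname{span}\mathcal B_\ell$. Lemma A.1 gives $c_0=c_v=0$ and $\psi_v=0$. The claim follows by induction on $\ell$. ∎

### A.3 Proofs of Near Interpolation

**Lemma A.2.** *Let $Z$ be the zero set of an analytic map on an open subset of $\mathbb R^{P'}\times\mathbb R^q\times(\mathbb R^d)^s$. Suppose its projection to the last factor is not null. Then there are a nonempty open set $U$ and smooth maps $\theta,\xi$ on $U$ with $(\theta(X),\xi(X),X)\in Z$ for all $X\in U$.*

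*Moreover, there are a value $\theta_0$, a set $I$ of at least $s-P'$ indices, and open boxes $O_a\subset\mathbb R^d$ for $a\in I$, such that every choice of points $x_a\in O_a$ extends to an $X\in U$ with $\theta(X)=\theta_0$.*

*Proof.* An analytic set is a countable union of analytic submanifolds (see Bierstone and Milman, 1988). One of them has a non-null projection. By Sard's theorem the projection is a submersion at some point of it, and so has a smooth local section.

Shrink $U$ so that $X\mapsto\theta(X)$ has constant rank $c\le P'$. A level set of this map is locally a graph over an open box in $ds-c$ of the coordinates. The other $c$ coordinates belong to at most $c$ of the points $x_a$. Let $I$ index the remaining points. ∎

**Proof of Lemma 2.6.** The set $\Theta$ is open, since independence is witnessed by a nonzero determinant of point evaluations. Suppose (3) is solvable on a non-null set of inputs. Apply Lemma A.2, with $\xi=r$ in part b) and with no $\xi$ in part a). Write $\phi_0=\phi(\theta_0,\cdot)$.

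We use the following observation. If $E\subset\mathbb R^{N'}$ has codimension at least two, then two independent functionals vanishing on $E$, composed with $\phi_0$, give analytic functions $g_1,g_2$ that are independent on every open box.

a) Put $\psi_a=\rho_a\phi$. Differentiating $\sum_a\psi_a(\theta(X),x_a)=0$ in each coordinate of $X$ shows that every partial derivative of $\psi_a$ in $x$, at $(\theta(X),x_a)$, lies in the column space of $\sum_b\partial_\theta\psi_b$. So at every $X\in U$ these vectors span a space of dimension at most $P'$.

Now fix $\theta=\theta_0$ and choose the points $x_a\in O_a$, $a\in I$, one at a time. Let $E$ be the span of the derivatives obtained so far. If $\dim E\le N'-2$, the next point can be chosen to enlarge $E$. Otherwise $\rho_ag_1$ and $\rho_ag_2$ would be constant on $O_a$, where $\rho_a\ne0$, and $g_1,g_2$ would be dependent. We therefore reach dimension at least $\min(N'-1,\,s-P')>P'$, a contradiction.

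b) Let $W(X)$ be the span of the vectors $\phi(\theta(X),x_a)$ and of their first partial derivatives in $x$, over all $a$. Differentiating (3) in the $j$-th coordinate of $x_a$ gives
$$r_a\,\partial_j\phi(\theta,x_a)\in\operatorname{span}\{\phi(\theta,x_b)\}_b+\operatorname{im}\sum_br_b\,\partial_\theta\phi(\theta,x_b).$$
The first space has dimension at most $s-1$ by (3), and $r_a\ne0$. Hence $\dim W(X)\le s-1+P'$ throughout $U$.

Again choose the points $x_a\in O_a$ one at a time, and let $E$ be the span of the values and derivatives of $\phi_0$ so far. If $E$ has codimension at least two, the next point can add two dimensions. Otherwise $g_1\nabla g_2-g_2\nabla g_1$ would vanish on $O_a$, and $g_2/g_1$ would be constant on a smaller box. If $E$ has codimension one, the next point can add one dimension, since $\phi_0(O_a)$ lies in no hyperplane through the origin. So for some $X\in U$,
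$$\dim W(X)\ge\min\big(N',\,2(s-P')\big)\ge s+P',$$
a contradiction. ∎

**Proof of Theorem 2.4.** Pass to the reduction, and let $s$ be the number of unfitted samples. We discard the null sets given by Lemma 2.6 for every architecture, every subset of the samples and every feature family used below. These are countably many. In part b) only Lemma 2.6b is used, so the discarded set does not depend on the losses.

*Step 1: the whole network.* By Theorem 2.5, the unfitted samples solve (3) for the family of all path features. In part a), Lemma 2.6a gives $s\le2P$, since $N\ge P+2$. In part b), $s\le n\le N-P$, so Lemma 2.6b gives $s<3P$. This settles the case $\kappa=D+1$, in which $p=P$. From now on let $\kappa\le D$, and suppose for contradiction that $s\ge7p$.

*Step 2: subnetworks.* Consider the pairs $(\ell,j)$ with $\kappa<\ell\le D+1$ and $1\le j\le m_\ell$, in lexicographic order. Put
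$$N_{\ell j}=jN_\ell,\qquad P_{\ell j}=\sum_{i<\ell}m_i(m_{i-1}+1)+j(m_{\ell-1}+1).$$
The last pair gives $N$ and $P$. We claim that
$$s\le N_{\ell j}-P_{\ell j}\quad\Longrightarrow\quad s<3P_{\ell j}.\tag{5}$$

For the last pair this is Lemma 2.6b. For $\ell\le D$, take the $N_{\ell j}$ features $\sigma'(z_v)\psi$, with $\psi\in\mathcal B_\ell$ and $v$ among the first $j$ neurons of $V_\ell$. They belong to $\mathcal B_{\ell+1}$, so they are independent, and they involve only $P_{\ell j}$ parameters. Fix one neuron $v_i$ in each hidden layer $i>\ell$, and set
$$r_a'=r_a\prod_{i=\ell+1}^D\sigma'(z_{v_i}(x_a)).$$
By path stationarity, $r'$ annihilates these features. Since $\sigma'>0$, it has the same support as $r$. Lemma 2.6b proves (5).

*Step 3: paths outnumber parameters.* Let $t=\ell-\kappa$ and $M=m_\kappa\cdots m_{\ell-1}\,j$. Then $N_{\ell j}\ge N_\kappa M\ge30M$. The difference $P_{\ell j}-p$ is a sum of $t$ terms. As all hidden widths are at least two, the last term is at most $\frac32M2^{1-t}$, and each other term is at most $\frac32M2^{2-t}$. Their sum is at most $\frac32M(2t-1)2^{1-t}\le\frac94M$. Hence
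$$P_{\ell j}\le p+N_{\ell j}/13.\tag{6}$$
Also, $N_{\ell j}$ at most doubles from one pair to the next, because $j+1\le2j$ and $N_{\ell+1}\le2m_\ell N_\ell$.

*Step 4: the first large subnetwork.* The last pair satisfies the hypothesis of (5). In part b) this is assumed. In part a), (6) gives $s\le2P\le2s/7+2N/13$, so $N\ge65s/14$ and $N-P\ge12N/13-s/7\ge s$.

Let $(\ell,j)$ be the first pair that satisfies this hypothesis, so that $s<3P_{\ell j}$. If it is $(\kappa+1,1)$, then $P_{\ell j}=p+m_\kappa+1\le2p$, and $s<6p$. Otherwise its predecessor, with counts $N'$ and $P'$, satisfies $s>N'-P'\ge12N'/13-p$. Therefore
$$P_{\ell j}\le p+\frac{2N'}{13}<p+\frac{s+p}{6}.$$
Then $s<3p+(s+p)/2$, that is, $s<7p$. Both cases contradict $s\ge7p$. ∎

### A.4 Proofs of Sharpness

**Proof of Theorem 2.7.** Let $\mathcal P$ be the span of the path features and $\mathcal T$ the span of the functions $\partial f/\partial\theta_{vu}$. By the chain rule, $\partial f/\partial\theta_{vu}$ is a combination, with nonzero coefficients, of the features of the paths whose first edge is $(u,v)$. So $\mathcal T\subset\mathcal P$, and Theorem 2.5 gives $\dim\mathcal T=P$.

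For a hidden neuron $v\in V_\ell$, let $\mathcal Q_v$ be the span of the products $h_uh_{u'}$ with $u,u'\in\bar V_{\ell-1}$. We first show that, for $q_v\in\mathcal Q_v$,
$$\sum_vg_v\,\sigma''(z_v)\,q_v\in\mathcal P\quad\Longrightarrow\quad\text{all }q_v=0.\tag{7}$$
Define $R_v=0$ for $v\in V_1$, and for $v\in V_{\ell+1}$,
$$R_v=\sum_{u\in V_\ell}\theta_{vu}\big(\sigma''(z_u)q_u+\sigma'(z_u)R_u\big).$$
By the chain rule, the sum in (7) is $R_o$. For $u\in V_\ell$, both $q_u$ and $R_u$ lie in $K_{\ell-1}$. If $R_v\in\operatorname{span}\mathcal B_{\ell+1}$ for some $v\in V_{\ell+1}$, then Lemma A.1 and (4) give $q_u=0$ and $R_u\in\operatorname{span}\mathcal B_\ell$ for every $u\in V_\ell$. Descending from the output proves (7).

a) Let $\mathcal V=\mathcal P+\sum_vg_v\sigma''(z_v)\mathcal Q_v$, a space of dimension at most $N+Q$. By (7), we may define a linear functional $\Lambda$ on $\mathcal V$ by
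$$\Lambda|_{\mathcal P}=0,\qquad\Lambda\big(g_v\sigma''(z_v)q\big)=\mathbb E_{x\sim\mathcal N(0,I)}[q(x)].$$
For almost every $X$, the evaluations at any $n-1$ of the inputs span the dual of $\mathcal V$, because a suitable determinant is a nonzero analytic function. So the vectors $\rho\in\mathbb R^n$ with $\frac1n\sum_a\rho_aG(x_a)=\Lambda(G)$ for all $G\in\mathcal V$ form a nonempty affine space contained in no coordinate hyperplane. Choose one with no zero entry, and set $y_a=f_\theta(x_a)-\tau\rho_a$ with $\tau>0$.

Then $r=\tau\rho$, so no sample is fitted and all scores vanish. Each $S_v$ is $\tau$ times the Gaussian Gram matrix of the independent functions $h_u$, $u\in\bar V_{\ell-1}$, and is positive definite. Since $\mathcal T\subset\mathcal P$, we have $\nabla L=0$. Finally,
$$\nabla^2L=\frac1n\sum_a\nabla_\theta f(x_a)\nabla_\theta f(x_a)^\top+O(\tau).$$
This is positive definite for small $\tau$, because $\dim\mathcal T=P$ and evaluation on $X$ is injective on $\mathcal T$. Lemma 2.2b gives joint stability.

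b) Repeat the construction with $\mathcal T$ in place of $\mathcal P$. It gives a dataset on which $\theta$ is neuron-wise stable and fits no sample. By the implicit function theorem, the critical point moves continuously with the data. Irreducibility, nonzero weights, nonzero residuals and positive definiteness all persist. If $m_2=\dots=m_D=1$, then $N=P$, so $\mathcal P=\mathcal T$ at the perturbed weights. The critical point is then path stationary, and Lemma 2.2b applies.

c) Choose nonconstant affine functions $b_+$ and $b_-$ that vanish on $x_1,\dots,x_d$ and on $x_{d+1},\dots,x_{2d}$ respectively. Scale them so that $b_+\pm b_-$ are both nonconstant, and use these as the two preactivations of the first layer. In each later hidden layer, let the $j$-th preactivation be the output of the $j$-th neuron below, for $j=1,2$. This network is irreducible and has $p=2(d+1)$.

At each of the $2d$ chosen points, the two preactivations of every hidden layer agree up to sign, so their values of $\sigma'$ coincide. By (4), the rank of $\mathcal B_\ell$ on these points grows by at most three per layer. The path features thus have rank at most $d+1+3D<2d$ there. Choose a nonzero $r$, supported on these points, that annihilates them, and set $y_a=f_\theta(x_a)-r_a$. The network is path stationary.

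Multiplying $r$ by the positive factors $\sigma'$ along one path from the first layer gives an affine dependence among the inputs. For almost every $X$, any $d+1$ inputs are affinely independent. So $r$ has at least $d+2>p/2$ nonzero entries. ∎
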